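# It ends with curvature: Probabilistically robust learning at the majority level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistically robust learning tolerates errors on a fraction $p$ of the random $\varepsilon$-perturbations of a data point. Bungert, García Trillos, Jacobs, McKenzie, Nikolić and Wang recast it as risk minimization with a probabilistic perimeter, and observed that the local limit of this perimeter vanishes once $p$ reaches $1/2$. We ask what is regularized at that level, and show that it is curvature. For compactly supported, radially nonincreasing noise and positive data densities, the probabilistic perimeter divided by $\varepsilon^2$ is equicoercive on bounded domains. At every $C^2$ set it $\Gamma$-converges to a weighted total absolute mean curvature. This holds in every dimension $d\ge2$, with no regularity or perimeter bound assumed on the competing sets. We also describe the transition window $p=1/2-a\varepsilon$ and expand the optimal risk to second order.

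## 1. Introduction

Adversarial training asks a classifier to be correct on every small perturbation of a data point. Probabilistically robust learning (PRL), proposed in [2], asks for this only on most perturbations. In [1] a modified form of PRL was written as standard risk minimization plus a nonlocal perimeter. For small perturbations and smooth sets, this regularizer is a multiple of the weighted area of the decision boundary.

The multiple depends on the tolerance $p$. It is zero for $p\ge1/2$, which is interpreted in [1, Section 3] as the absence of regularization. In this paper we show that a regularizer survives at $p=1/2$. It appears one order later, and it measures how the decision boundary bends.

### 1.1. From probabilistic robustness to majority voting

Let $\rho_0,\rho_1$ be the distributions of two classes in $\mathbb R^d$, with total mass one. A classifier is a Borel set $A$, and its standard risk is $\mathrm R_{\rm std}(A)=\rho_0(A)+\rho_1(A^c)$. Perturbations have an even density $K_\varepsilon=\varepsilon^{-d}K(\cdot/\varepsilon)$, so a perturbation of $x$ lands in $A$ with probability
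$$v_A(x):=K_\varepsilon*\mathbf 1_A(x).$$
The model of [1] minimizes $\mathrm{ProbR}_\varepsilon:=\mathrm R_{\rm std}+\mathrm{ProbPer}_\varepsilon$, where
$$\mathrm{ProbPer}_\varepsilon(A):=\rho_0(\{x\notin A: v_A(x)>p\})+\rho_1(\{x\in A:1-v_A(x)>p\}).$$

The level $p=1/2$ has a meaning of its own. The set $\{v_A>1/2\}$ is the majority vote used in randomized smoothing [7], and $\mathrm{ProbPer}_\varepsilon(A)$ is the probability that this vote overturns a correct prediction. We study this level together with the window $p=1/2-a\varepsilon$ around it.

### 1.2. Informal statements of main results

Let $H$ be the sum of the principal curvatures of $\partial A$, positive for balls. For now let the noise be uniform on a ball.

**Informal Theorem 1** (Compactness). *At $p=1/2$, a bound on $\varepsilon^{-2}\mathrm{ProbPer}_\varepsilon$ makes a sequence of subsets of a bounded domain precompact in $L^1$. Its limits have finite perimeter.*

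**Informal Theorem 2** (Curvature limit). *At $p=1/2$ and at every $C^2$ set $A$,*
$$\Gamma\text{-}\lim_{\varepsilon\to0}\frac{\mathrm{ProbPer}_\varepsilon}{\varepsilon^{2}}(A)=\frac1{2(d+1)}\int_{\partial A}(\rho_1H_++\rho_0H_-)\,d\mathcal H^{d-1}.$$

**Informal Theorem 3** (Optimal risk). *If the Bayes classifier $A^*$ is unique, bounded and $C^2$, then at $p=1/2$*
$$\inf_A\mathrm{ProbR}_\varepsilon(A)=\mathrm R_{\rm std}(A^*)+\frac{\varepsilon^2}{4(d+1)}\int_{\partial A^*}(\rho_0+\rho_1)|H|\,d\mathcal H^{d-1}+o(\varepsilon^2).$$

The main difficulty is the lower bound in Informal Theorem 2. Flat interfaces cost nothing, so competitors may carry extra sheets as well as thin tubes and dust. We must show that none of these can lower the cost of a curved boundary.

### 1.3. Related work

The perimeter formulation of adversarial training comes from [3], and its $\Gamma$-limit was found in [4]. For PRL, [1] computes the pointwise limit of $\varepsilon^{-1}\mathrm{ProbPer}_\varepsilon$, and [5] proves Hausdorff convergence of minimizers to the Bayes classifier. Optimal rates for adversarial training appear in [6]. The shrinking of decision regions under smoothing is studied in [8]. We know of no earlier variational result for PRL at order $\varepsilon^2$.

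The majority vote is also one step of the Merriman–Bence–Osher scheme [9]. Our pointwise limit, Proposition 1, is the classical consistency computation for such schemes; see [10]. The closest lower bound is due to Laux and Otto [12], who bound $\int H^2$ by the metric slope of the Gaussian thresholding energy of [11]. They assume convergence of the energies, which excludes extra sheets. That assumption was verified for mean convex evolutions in [13].

For the Allen–Cahn energy, the lower bound by $\int H^2$ at smooth sets is the modified De Giorgi conjecture. It was proved by Röger and Schätzle [14] for $d\le3$ and by Freguglia and Inversi [15] for all $d$. Both start from an energy bound, prove integrality of a limit varifold, and apply locality of mean curvature [17]. Menne [18] proved locality for integral varifolds whose first variation is only a measure.

Our functional controls curvature only in $L^1$, and the perimeter bound has to be derived. The proof uses no varifolds and treats the two signs of $H$ separately. The idea of working with an upper height function comes from Schätzle [16]. We also use Kaufman's energy method for projections [21] and a De Giorgi iteration.

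### 1.4. Outline

Section 2 fixes the setting and proves the perimeter bound behind compactness. Section 3 proves the $\Gamma$-convergence result, and Section 4 applies it to the optimal risk. Section 5 lists what remains open. Appendix A shows that the main hypotheses cannot simply be dropped.

## 2. Compactness at the majority level

### 2.1. Preliminaries

The following is assumed throughout.

**Assumption 1.** We have $d\ge2$. The kernel $K$ is a bounded radial probability density, nonincreasing in the radius and zero outside $B_1$. The measures $\rho_0,\rho_1$ have continuous densities, denoted by the same symbols. Finally, $p=1/2-a\varepsilon$ with $a\in\mathbb R$ and $|a|\varepsilon\le1/4$.

Put $m=d-1$ and write points as $x=(y,t)\in\mathbb R^m\times\mathbb R$. Open balls in $\mathbb R^d$ and $\mathbb R^m$ are denoted by $B_r$ and $B'_r$. A *$C^2$ set* is a bounded open set with $C^2$ boundary. Constants $c,C>0$ depend only on $d$ and $K$ unless stated otherwise.

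We choose the representative $K=\int_{(0,1]}\mathbf 1_{B_R}\,d\omega(R)$, where $\omega$ is a finite measure. In particular $K\in BV$, so $v_A$ is Lipschitz with $|\nabla v_A|\le C/\varepsilon$. Set
$$\kappa:=\int_{\mathbb R^m}K(z,0)\,dz,\qquad \beta:=\frac1{2m}\int_{\mathbb R^m}K(z,0)|z|^2\,dz.$$
For uniform noise on the ball, $\beta/\kappa=1/(2(d+1))$. Define
$$\Theta_\varepsilon(A):=\{v_A\ge\tfrac12+a\varepsilon\},\qquad S^1_\varepsilon(A):=A\setminus\Theta_\varepsilon(A),\qquad S^0_\varepsilon(A):=S^1_\varepsilon(A^c).$$
Then $\mathrm{ProbPer}_\varepsilon(A)=\rho_0(S^0_\varepsilon(A))+\rho_1(S^1_\varepsilon(A))$.

We measure perimeter at scale $\varepsilon$, in any dimension, by
$$P_\varepsilon(A):=\varepsilon^{-1}\sup_{|h|\le\varepsilon}|A\triangle(A+h)|.$$
Since $h\mapsto|A\triangle(A+h)|$ is subadditive,
$$|A\triangle(A+h)|\le(|h|+\varepsilon)P_\varepsilon(A)\qquad\text{for all }h.\tag{1}$$

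### 2.2. The perimeter bound

For smooth $A\subset B_R$, Minkowski's identity gives $m\,\mathrm{Per}(A)\le R\int_{\partial A}|H|$. The next theorem is its counterpart for majority voting.

**Theorem 1.** *Let $a\ge0$. Every Borel set $A\subset B_R$ satisfies*
$$P_\varepsilon(A)\le C(R+\varepsilon)\,\varepsilon^{-2}\big(|S^0_\varepsilon(A)|+|S^1_\varepsilon(A)|\big).$$

*Proof.* The sets $S^i_\varepsilon$ grow with $a$, so we may take $a=0$. By scaling we may take $\varepsilon=1$. Let $u=\mathbf 1_A$, $v=v_A$, $X(x)=(1-2v(x))x$ and $V=\int_A\operatorname{div}X$.

The field $(v-\frac12)_+x$ is Lipschitz with compact support, so $\int_{\{v>1/2\}}\operatorname{div}X=0$. Moreover $\operatorname{div}X=0$ a.e. on $\{v=1/2\}$. Hence
$$V=\int_{S^1_1(A)}\operatorname{div}X-\int_{S^0_1(A)}\operatorname{div}X\le C(R+1)\big(|S^0_1(A)|+|S^1_1(A)|\big).\tag{2}$$

Since the measure $\nabla K$ is odd, symmetrization gives $2\int u\,x\cdot\nabla v=\int u\,\big((z\cdot\nabla K)*u\big)$. Let $\hat K(\xi)=\int K(z)\cos(z\cdot\xi)\,dz$, and let $\hat u$ be the unitary Fourier transform. Using $u^2=u$ we obtain
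$$V=\int\big[d(1-\hat K)+\xi\cdot\nabla\hat K\big]\,|\hat u|^2\,d\xi.$$

The one-dimensional marginal of $K$ is even and nonincreasing on $(0,\infty)$. It is therefore a mixture of the uniform laws on $(-s,s)$, with some probability measure $\varpi$ on $(0,1]$. As $d\ge2$, the bracket is at least
$$\int\chi(s|\xi|)\,d\varpi(s),\qquad \chi(t):=2+\cos t-\frac{3\sin t}t.$$
We have $\chi>0$ on $(0,\infty)$. This is the Cusa–Huygens inequality, and it follows from
$$\Big(t-\frac{3\sin t}{2+\cos t}\Big)'=\Big(\frac{1-\cos t}{2+\cos t}\Big)^2.$$
Also $\liminf_{t\to\infty}\chi(t)=1$. So for each $N$ there is $c_N>0$ with
$$V\ge c_N\int_{|\xi|\ge1/N}|\hat u|^2.\tag{3}$$

It remains to control the low frequencies. For integers $N\ge1$ put
$$Q_N=\int\min(N^2|\xi|^2,1)|\hat u|^2,\qquad G(h)=|A\triangle(A+h)|=\int2(1-\cos (h\cdot\xi))|\hat u|^2.$$
Then $G\le4Q_1$ on $\overline B_1$, and subadditivity gives $Q_N\le C\int_{B_1}G(Nh)\,dh\le CNQ_1$. For a large fixed $N$ it follows that
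$$\int_{|\xi|<1/N}|\xi|^2|\hat u|^2\le N^{-2}Q_N\le Q_1/2.$$
By (3), $P_1(A)\le4Q_1\le8\int_{|\xi|\ge1/N}|\hat u|^2\le CV$. Now apply (2). ∎

## 3. The functional ProbPer as a curvature energy

### 3.1. The limit functional

For a $C^2$ set $A$ define
$$\mathrm{Curv}_a(A):=\frac1\kappa\int_{\partial A}\big[\rho_1(a+\beta H)_++\rho_0(a-\beta H)_+\big]\,d\mathcal H^m.$$
For $a\ge\beta\max|H|$ and $\rho_0=\rho_1$ on $\partial A$, this is a weighted perimeter. For $a=0$ it is a weighted total absolute mean curvature. For $a<0$ it charges only the part of $|H|$ that exceeds $|a|/\beta$.

**Proposition 1.** *For every $C^2$ set $A$, $\varepsilon^{-2}\mathrm{ProbPer}_\varepsilon(A)\to\mathrm{Curv}_a(A)$.*

**Theorem 2** (Lower bound). *Let $a\in\mathbb R$ and $\varepsilon_n\to0$. Let Borel sets $A_n$ converge in $L^1$ to a $C^2$ set $A$, with $\sup_nP_{\varepsilon_n}(A_n)<\infty$. Then for every continuous $\varphi\ge0$,*
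$$\liminf_{n\to\infty}\ \varepsilon_n^{-2}\int_{S^1_{\varepsilon_n}(A_n)}\varphi\,dx\ge\frac1\kappa\int_{\partial A}\varphi\,(a+\beta H)_+\,d\mathcal H^m.$$
*The same holds for $S^0_{\varepsilon_n}$ with $-H$ in place of $H$.*

For $a\ge0$, Theorem 1 supplies the perimeter bound. This gives the rigorous form of Informal Theorems 1 and 2.

**Theorem 3** ($\Gamma$-convergence). *Let $a\ge0$, let $\Omega$ be bounded, and suppose $\rho_0,\rho_1>0$ on $\overline\Omega$. Consider $\varepsilon^{-2}\mathrm{ProbPer}_\varepsilon$ on the Borel subsets of $\Omega$ with the $L^1$ metric.*

1. *Every sequence of bounded energy with $\varepsilon_n\to0$ has a subsequence converging to a set of finite perimeter.*
2. *At every $C^2$ set $A\subset\Omega$, the $\Gamma$-limit as $\varepsilon\to0$ exists and equals $\mathrm{Curv}_a(A)$.*

*Proof.* The densities are bounded below near $\overline\Omega$. So bounded energy implies $\sup_nP_{\varepsilon_n}(A_n)<\infty$ by Theorem 1. Part 1 follows from (1) and the Kolmogorov–Riesz theorem. In part 2, the liminf inequality is Theorem 2 with $\varphi=\rho_1$ and $\varphi=\rho_0$. The constant sequence is a recovery sequence by Proposition 1. ∎

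It remains to prove Proposition 1 and Theorem 2.

### 3.2. Comparison with graphs

For $z\in\mathbb R^m$ let
$$\Phi(z,t):=\int_0^tK(z,s)\,ds,\qquad\Lambda(t):=\min(t^2,|t|).$$
The function $\Phi$ is even in $z$, odd and nondecreasing in $t$, and $\int\Phi(z,\infty)\,dz=1/2$. Since $K$ is bounded, and bounded below near the origin, there is $r_0\in(0,1)$ such that
$$\Phi(z,t)^2\le Ct\,\Phi(z,t)\ \text{ for all }z,\qquad t\,\Phi(z,t)\ge c\Lambda(t)\ \text{ for }|z|<r_0.\tag{4}$$
There is also $\gamma\in L^1(B_1')$ such that
$$|\Phi(z,t)-K(z,0)t|\le\gamma(z)\Lambda(t).\tag{5}$$
Indeed, for the kernel $\mathbf 1_{B_R}$ and $|z|<R$ the left side is $(|t|-h)_+\le\Lambda(t)/h$, where $h=\sqrt{R^2-|z|^2}$. Since $\int_{B_R'}h^{-1}dz=CR^{m-1}$, integration against $\omega$ gives (5).

For a function $g$ on $\mathbb R^m$ put
$$D_zg(y):=\frac{g(y+\varepsilon z)-g(y)}\varepsilon,\qquad \mathcal M_\varepsilon g(y):=-\frac1\varepsilon\int\Phi(z,D_zg(y))\,dz.$$
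The subgraph $E=\{(y,t):t\le g(y)\}$ satisfies
$$v_E(y,t)=\frac12+\int\Phi\Big(z,\frac{g(y+\varepsilon z)-t}{\varepsilon}\Big)dz.\tag{6}$$

*Proof of Proposition 1.* The sets $S^i_\varepsilon(A)$ lie within distance $\varepsilon$ of $\partial A$. Near a boundary point, write $A$ as the subgraph of $g_0$ with $g_0(0)=0$, $\nabla g_0(0)=0$ and $-\Delta g_0(0)=H$. By (6), $v_A(0,t)$ is nonincreasing for $|t|\le\varepsilon$. By (5) and Taylor's formula,
$$v_A(0,\varepsilon^2s)=\tfrac12-\varepsilon(\beta H+\kappa s)+o(\varepsilon),\tag{7}$$
uniformly in the boundary point and in bounded $s$. So $S^1_\varepsilon(A)$ meets the normal segment in length $\varepsilon^2(a+\beta H)_+/\kappa+o(\varepsilon^2)$. The same holds for $S^0_\varepsilon(A)$ with $-H$. Integrate in normal coordinates. ∎

The next lemma is the source of the sharp constant.

**Lemma 1.** *Let $g:\mathbb R^m\to[-\infty,\infty)$ be Borel, and let $x=(y,g(y))$ with $g(y)$ finite. Let $S$ be a Borel set whose vertical sections have lengths $s(\cdot)$. If $A\cap B_\varepsilon(x)$ is contained in the union of $S$ and the subgraph of $g$, then*
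$$\mathcal M_\varepsilon g(y)+\frac{v_A(x)-1/2}\varepsilon\le\varepsilon^{-2}\int K(z,0)\,s(y+\varepsilon z)\,dz.$$

*Proof.* By (6), $v_A(x)\le\frac12-\varepsilon\mathcal M_\varepsilon g(y)+v_S(x)$. Since $K(z,t)\le K(z,0)$, we have $v_S(x)\le\varepsilon^{-1}\int K(z,0)s(y+\varepsilon z)\,dz$. ∎

### 3.3. Clearing out small pieces

We will apply Lemma 1 to the highest point of $\Theta_\varepsilon(A)$ below a horizontal lid. For this we need a lid that very little of $\Theta_\varepsilon(A)$ crosses. Put
$$T_\varepsilon(A):=\{v_A\ge\tfrac12-a_-\varepsilon\},\qquad a_-:=\max(-a,0).$$
Then $\Theta_\varepsilon(A)\subset T_\varepsilon(A)$ and $A\setminus T_\varepsilon(A)\subset S^1_\varepsilon(A)$.

Let $\mathcal H^k_\infty(E)$ be the infimum of $\sum r_i^k$ over covers of $E$ by open balls of radii $r_i$. Let $\mathsf c_\varepsilon(E)$ be the same infimum for $k=m$, restricted to radii $r_i\ge\varepsilon$. We use two classical facts.

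* **Boxing inequality** ([19] and the coarea formula). For $k\ge2$ and $f\in C_c^\infty(\mathbb R^k)$, we have $\mathcal H^{k-1}_\infty(\{f\ge1\})\le C\int|\nabla f|$.
* **Frostman's lemma** ([20, Theorem 8.8]). A compact set $E\subset\mathbb R^d$ carries a measure $\sigma$ with $\sigma(B_r(x))\le r^m$ for all $x,r$ and $\sigma(E)\ge c\,\mathcal H^m_\infty(E)$.

If $E^\varepsilon$ is the closed $\varepsilon$-neighborhood of a bounded set $E\subset\mathbb R^d$, then
$$\mathsf c_\varepsilon(E)\le C\,\mathcal H^m_\infty(E^\varepsilon).\tag{8}$$
To see this, take a cover of $E^\varepsilon$ and a maximal $\varepsilon$-separated set $\{x_j\}\subset E$. If $B_\varepsilon(x_j)$ meets a covering ball of radius at least $\varepsilon$, it lies in the triple of that ball. Otherwise, comparing volumes, the balls that meet it satisfy $\sum r_i^m\ge\varepsilon^m$. Each such small ball meets a bounded number of the $B_\varepsilon(x_j)$, and (8) follows.

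Fix $\eta\in C_c^\infty(B_3)$ with $\eta\ge\mathbf 1_{B_2}$, and let $\eta_\varepsilon=\varepsilon^{-d}\eta(\cdot/\varepsilon)$. With $c_1=1/(4\|K\|_\infty)$, every $x\in T_\varepsilon(A)$ satisfies
$$|A\cap B_\varepsilon(x)|\ge c_1\varepsilon^d,\qquad \eta_\varepsilon*\mathbf 1_A\ge c_1\ \text{ on }\overline B_\varepsilon(x).\tag{9}$$

**Lemma 2** (Isoperimetric inequality). *Let $d\ge3$. There is $c_*>0$ such that, if $A\subset B_R$ with $R\ge\varepsilon$ and $a_-R\le c_*$, then*
$$\mathsf c_\varepsilon(T_\varepsilon(A))\le C\big(\varepsilon^{-2}|A\setminus T_\varepsilon(A)|\big)^{m/(m-1)}.$$

*Proof.* Rescale to $\varepsilon=1$, which leaves $a_-R$ unchanged. Write $T=T_1(A)$ and $\alpha=|A\setminus T|$. Let $E$ be the closed $1$-neighborhood of $T$, which we may assume nonempty.

*Step 1: projections.* We claim that every orthogonal projection $\pi$ onto a hyperplane satisfies
$$\mathcal H^{m-1}_\infty(\pi E)\le C\alpha.\tag{10}$$
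By rotation, assume $\pi(y,t)=y$. Let $F=\pi T$. Set $g(y)=\max\{t:(y,t)\in T\}$ on $F$ and $g=-\infty$ elsewhere. Apply Lemma 1 with $S=A\setminus T$ and integrate over $y\in F$. Pairs of points of $F$ cancel by antisymmetry, which leaves
$$\int\Phi(z,\infty)\,|F\setminus(F-z)|\,dz\le\kappa\alpha+a_-|F|.$$

The function $z\mapsto|F\triangle(F-z)|=2|F\setminus(F-z)|$ is subadditive. So its supremum on $\overline{B'_1}$ is bounded by a multiple of its integral over $B'_{r_0}$. Hence $P_1(F)\le C(\alpha+a_-|F|)$. Applying (1) with $|h|=2R+3$ gives $|F|\le CRP_1(F)$. For small $c_*$ we conclude that $P_1(F)\le C\alpha$.

Let $s$ be the section length of $S$. For $x\in T$, the section of $A\cap B_1(x)$ over $y$ has length at most $2\cdot\mathbf 1_F(y)+s(y)$. By (9), the function
$$f=\eta(\cdot,0)*(2\cdot\mathbf 1_F+s)$$
is therefore at least $c_1$ on $\pi E$. Also $\int|\nabla f|\le CP_1(F)+C\int s\le C\alpha$. The boxing inequality gives (10).

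*Step 2: choosing a projection.* Let $\sigma$ be a Frostman measure on $E$, of mass $M$. For every $x$,
$$\int|x-\tilde x|^{1-m}d\sigma(\tilde x)\le(m-1)\int_0^\infty r^{-m}\min(r^m,M)\,dr\le CM^{1/m}.$$
The average of $|\pi x|^{1-m}$ over all hyperplanes equals $C|x|^{1-m}$ with $C$ finite. So some $\pi$ satisfies
$$\iint|\pi(x-\tilde x)|^{1-m}\,d\sigma(x)\,d\sigma(\tilde x)\le CM^{1+1/m}.$$
By (10), $E$ has a Borel partition $\{E_i\}$ with $\operatorname{diam}\pi E_i\le2r_i$ and $\sum r_i^{m-1}\le C\alpha$. By Cauchy–Schwarz,
$$M^2\le\Big(\sum r_i^{m-1}\Big)\Big(\sum\sigma(E_i)^2r_i^{1-m}\Big)\le C\alpha M^{1+1/m}.$$
Thus $M\le C\alpha^{m/(m-1)}$, and (8) finishes the proof. ∎

**Lemma 3** (Clearing out). *Let $d\ge3$. There is $\theta_0>0$ with the following property. If $A$ is Borel, $a_-R\le\theta_0$ and $\mathsf c_\varepsilon(T_\varepsilon(A)\cap B_{2R})\le\theta_0R^m$, then*
$$\mathsf c_\varepsilon(T_\varepsilon(A)\cap B_R)\le C\big(\varepsilon^{-2}|S^1_\varepsilon(A)\cap B_{2R}|\big)^{m/(m-1)}.$$

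*Proof.* Rescale to $R=1$. Write
$$\alpha=\varepsilon^{-2}|S^1_\varepsilon(A)\cap B_2|,\qquad \nu=\frac m{m-1},\qquad M(\tau)=\mathsf c_\varepsilon(T_\varepsilon(A)\cap B_\tau).$$
We may assume $M(1)>0$. If $|x|^2+\varepsilon^2\le r^2$, then half of $B_\varepsilon(x)$ lies in $B_r$. Therefore
$$|B_r\setminus T_\varepsilon(B_r)|\le C\varepsilon^2r^{m-1}\qquad(r\ge\varepsilon).\tag{11}$$

Let $1\le\tau_1<\tau_2\le2$. Cover $T_\varepsilon(A)\cap B_{\tau_2}$ by balls $B^i$ with radii $r_i\ge\varepsilon$ and $\sum r_i^m\le2M(\tau_2)\le1$. Let $I(\tau)$ index the balls that meet $B_\tau\setminus B_{\tau-\varepsilon}$. Each $i$ belongs to $I(\tau)$ for a set of $\tau$ of length at most $3r_i$. So some $\tau\in(\tau_1,\tau_2)$ has
$$\sum_{I(\tau)}r_i^{m-1}\le\frac{6M(\tau_2)}{\tau_2-\tau_1}.$$

Set $A'=(A\cap B_\tau)\cup\bigcup_{I(\tau)}2B^i\subset B_5$. Then $T_\varepsilon(A')$ contains $T_\varepsilon(A)\cap B_{\tau-\varepsilon}$ and each $B^i$ with $i\in I(\tau)$. Hence it contains $T_\varepsilon(A)\cap B_\tau$. Together with (11) and the monotonicity of $T_\varepsilon$, this gives
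$$\varepsilon^{-2}|A'\setminus T_\varepsilon(A')|\le\alpha+C\sum_{I(\tau)}r_i^{m-1}.$$
Apply Lemma 2 to $A'$. For $M_k=M(1+2^{-k})$ we obtain
$$M_{k+1}\le C(\alpha+2^kM_k)^\nu.$$

If $2^kM_k\le\alpha$ for some $k$, we are done. Otherwise $M_{k+1}\le C2^{k\nu}M_k^\nu$ for all $k$. For small $\theta_0$, induction then gives $M_k\le\theta_02^{-mk}$, which contradicts $M(1)>0$. ∎

### 3.4. Linearization

Next we replace $\mathcal M_\varepsilon$ by the Laplacian. No bound on the slope is required.

**Lemma 4.** *There is a radial probability density $\zeta$ on $B_1'$ with the following property. Let $\varepsilon\le1/6$, let $w:B_4'\to[0,\delta]$ be Borel, and suppose $\mathcal M_\varepsilon w\le f$ on $B_3'$, where $f\in L^1(B_3')$. Then, with $\zeta_\varepsilon=\varepsilon^{-m}\zeta(\cdot/\varepsilon)$,*
$$-\beta\Delta(\zeta_\varepsilon*w)\le f+\operatorname{div}Y\quad\text{in }\mathcal D'(B_2'),$$
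*where $\|Y\|_{L^1(B_2')}\le C\delta Q$ and $Q:=\|f\|_{L^1(B_3')}+\|w\|_{L^1(B_4')}$.*

*Proof.* For bounded $\psi$ supported in $B_3'$, antisymmetry gives
$$\int\psi\,\mathcal M_\varepsilon w=\frac12\iint\Phi(z,D_zw)\,D_z\psi\,dy\,dz.\tag{12}$$
Take $\psi=\phi^2w$, where $\phi\in C_c^\infty(B_3';[0,1])$ equals one on $B'_{5/2}$. Let a bar denote the average of the values at $y$ and $y+\varepsilon z$. Then
$$D_z\psi=\overline{\phi^2}\,D_zw+\bar w\,D_z(\phi^2),\qquad |D_z(\phi^2)|^2\le C\,\overline{\phi^2}\quad(|z|\le1).$$
By (4) and Young's inequality,
$$|\Phi(z,D_zw)\,\bar w\,D_z(\phi^2)|\le\tfrac12\overline{\phi^2}\,\Phi(z,D_zw)D_zw+C\bar w^2.$$
Using $0\le w\le\delta$ and (4) again, we get $\int_{B'_{r_0}}\int_{B'_{5/2}}\Lambda(D_zw)\,dy\,dz\le C\delta Q$.

Now $\Lambda(s+t)\le4\Lambda(s)+4\Lambda(t)$ and $D_zw(y)=D_hw(y)+D_{z-h}w(y+\varepsilon h)$. For $|z|\le r_0/2$, average over $h\in B'_{r_0/2}$. Split any other $z$ with $|z|\le1$ into a bounded number of such steps. This gives
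$$\sup_{|z|\le1}\int_{B'_{2+\varepsilon}}\Lambda(D_zw)\,dy\le C\delta Q.\tag{13}$$

Let $G_r\ge0$ be the Green function of $B'_r$ with pole at the center, extended by zero. It has integral $r^2/(2m)$. Define $\zeta$ by $\beta\zeta=\int K(z,0)G_{|z|}\,dz$. Green's formula for spherical means shows that, for smooth $\psi$,
$$\varepsilon^{-1}\int K(z,0)D_z\psi\,dz=\beta\,\zeta_\varepsilon*\Delta\psi.$$

Take $\psi\in C_c^\infty(B_2')$ in (12), and split $\Phi(z,t)$ into $K(z,0)t$ and a remainder. The first part contributes $-\beta\int(\zeta_\varepsilon*w)\Delta\psi$. Since $D_z\psi(y)=\int_0^1z\cdot\nabla\psi(y+s\varepsilon z)\,ds$, the remainder contributes $\int Y\cdot\nabla\psi$ for a field $Y$ independent of $\psi$. By (5) and (13), $\|Y\|_{L^1(B_2')}\le C\delta Q$. ∎

**Lemma 5.** *Let $W_j,f_j,Y_j$ be bounded in $L^1(B_2')$, with $-\Delta W_j\le f_j+\operatorname{div}Y_j$. Then $(W_j)$ is precompact in $L^1(B'_{3/2})$.*

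*Proof.* The distributions $\Delta W_j+f_j+\operatorname{div}Y_j$ are nonnegative measures. Testing with a cutoff shows that they are locally uniformly bounded. For $\phi\in C_c^\infty(B_2')$ we can thus write $\Delta(\phi W_j)=\sigma_j+\operatorname{div}Z_j$. Here the measures $\sigma_j$ and the $L^1$ fields $Z_j$ are bounded and supported in $\operatorname{supp}\phi$.

Convolve with the fundamental solution. It and its gradient are locally integrable, so the Kolmogorov–Riesz theorem applies to $\phi W_j$. ∎

### 3.5. Proof of the lower bound

*Proof of Theorem 2.* The argument is local and $P_\varepsilon(A^c)=P_\varepsilon(A)$. It therefore applies equally to complements, and it suffices to treat $S^1$. Write $\varepsilon=\varepsilon_n$, $\Theta_n=\Theta_\varepsilon(A_n)$, $T_n=T_\varepsilon(A_n)$, $S_n=S^1_\varepsilon(A_n)$ and $\Sigma=\partial A$. Consider the measures
$$\mu_n=\varepsilon^{-2}\mathbf 1_{S_n}\,dx,\qquad\lambda_n=|\nabla(\eta_\varepsilon*\mathbf 1_{A_n})|\,dx.$$
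The mass of $\lambda_n$ is at most $CP_\varepsilon(A_n)$. We may assume that the liminf is a finite limit, that $\lambda_n\overset*\rightharpoonup\lambda$, and that $\mu_n\overset*\rightharpoonup\mu$ in the open set $U=\{\varphi>0\}$.

Let $\theta$ be the density of the absolutely continuous part of $\mu$ with respect to $\mathcal H^m|_\Sigma$. By differentiation of measures, $\mathcal H^m$-almost every $x_0\in\Sigma\cap U$ satisfies
$$\lambda(B_r(x_0)\setminus\Sigma)=o(r^m),\qquad\big|\mu-\theta(x_0)\mathcal H^m|_\Sigma\big|(B_r(x_0))=o(r^m).\tag{14}$$
Since $\theta\ge0$, it suffices to prove $\kappa\theta\ge a+\beta H$ at such a point.

Take $x_0=0$ and write $A=\{t<g_0(y)\}$ nearby, with $g_0(0)=0$ and $\nabla g_0(0)=0$. Let $q(y)=\frac12y\cdot\nabla^2g_0(0)y$, so that $-\Delta q=H(0)$. Fix $L\ge1$ with $|g_0|\le Lr^2/2$ on $B'_{6r}$ for small $r$.

Fix $\delta\in(0,1)$. Below, $r$ is small depending on $\delta$, and $n$ is large depending on $r$. For a quantity $X(n,r)$, the notation $X=o(r^k)$ means $\lim_{r\to0}\limsup_nr^{-k}|X|=0$. Constants may now depend on $a$, $L$ and $\theta(0)$, but not on $\delta$. We write $\pi(y,t)=y$.

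*Step 1: little of $T_n$ lies above $\Sigma$.* Let
$$Z=\{(y,t):|y|\le5r,\ g_0(y)+r^3\le t\le2r\}.$$
Choose $\phi\in C_c^\infty(B_{6r}\setminus\overline A;[0,1])$ equal to one near $Z$. By (8), (9) and the boxing inequality for $\phi\,(\eta_\varepsilon*\mathbf 1_{A_n})$,
$$\mathsf c_\varepsilon(T_n\cap Z)\le C\int\phi\,d\lambda_n+C\int|\nabla\phi|\,(\eta_\varepsilon*\mathbf 1_{A_n}).$$
The last term tends to zero as $n\to\infty$. So (14) gives
$$\mathsf c_\varepsilon(T_n\cap Z)=o(r^m).\tag{15}$$

*Step 2: choosing a lid.* Let $V=\overline{B'_{4r}}\times[\delta r/4,\delta r]$. Cover $V$ by balls of radius $\delta r/16$ whose doubles lie in $Z$, in a number independent of $r$. If $d\ge3$, Lemma 3 applies to each of them by (15). Since $\limsup_n\mu_n(B_{6r})\le Cr^m$ and $m^2/(m-1)>m+1$, we get
$$\mathsf c_\varepsilon(T_n\cap V)=o(r^{m+1})\qquad(d\ge3).$$

In any dimension, cover $T_n\cap V$ by balls $B^i$ with $r_i\ge\varepsilon$ and $\sum r_i^m\le2\mathsf c_\varepsilon(T_n\cap V)$. By averaging there is $\ell\in[\delta r/2,\delta r]$ such that the balls meeting $\mathbb R^m\times[\ell-\varepsilon,\ell]$, indexed by $I$, satisfy
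$$\sum_Ir_i^{m-1}\le\frac{12}{\delta r}\,\mathsf c_\varepsilon(T_n\cap V).$$
If $d=2$, the left side is the cardinality of $I$ and the right side is $o(1)$ by (15). So $I$ is empty in that case. In all dimensions, therefore,
$$\sum_Ir_i^{m-1}=o(r^m),\qquad\sum_Ir_i^m=o(r^{m+1}).\tag{16}$$

*Step 3: the height function.* Put $J=\bigcup_I\pi B^i$ and $b=-Lr^2$. Define a Borel function $g$ by $g=\ell$ on $J$ and
$$g(y)=\max\big(\{b\}\cup\{t\le\ell:(y,t)\in\Theta_n\}\big)\qquad(y\notin J).$$
On $B'_{4r}\setminus J$ we have $g<\ell-\varepsilon$. Points with $g(y)<t<g_0(y)$ belong to $A\setminus\Theta_n$, and $v_{A_n}\to\mathbf 1_A$ in $L^1_{\rm loc}$. Hence, for fixed $r$,
$$\int_{B'_{4r}}(g_0-g)_+\to0,\qquad|\{g=b\}\cap B'_{4r}|\to0\qquad(n\to\infty).\tag{17}$$
The second statement follows from the first because $g_0-b\ge Lr^2/2$.

Let $s$ be the section length of $S_n\cap\{|t|<r\}$, and let $J'=\{y\in J:B'_\varepsilon(y)\not\subset J\}$. We claim that on $B'_{3r}$
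$$\mathcal M_\varepsilon g\le f_0:=\varepsilon^{-2}\!\int K(z,0)s(\cdot+\varepsilon z)\,dz-a+e,\qquad e:=|a|\mathbf 1_{J\cup\{g=b\}}+\frac{\mathbf 1_{J'}}{2\varepsilon}.\tag{18}$$
There are three cases.

* If $y\notin J$ and $g(y)>b$, then $x=(y,g(y))\in\Theta_n$ and $B_\varepsilon(x)$ lies below the lid. Every point of $A_n\cap B_\varepsilon(x)$ is then in $S_n$ or in the subgraph of $g$, so Lemma 1 applies.
* If $g(y)=b$, then $y$ is a minimum point of $g$ and $\mathcal M_\varepsilon g(y)\le0$.
* On $J\setminus J'$ we have $\mathcal M_\varepsilon g=0$. On $J'$ we use the general bound $\mathcal M_\varepsilon g\le1/(2\varepsilon)$.

Since $|J'|\le C\varepsilon\sum_Ir_i^{m-1}$, (16) and (17) give $\int_{B'_{3r}}e=o(r^m)$.

*Step 4: rescaling.* Set
$$w(y)=\frac{g(ry)-b}r,\qquad f(y)=f_0(ry),\qquad W=\frac1r\,\zeta_{\varepsilon/r}*w.$$
Then $0\le w\le2\delta$, and $\mathcal M_{\varepsilon/r}w\le rf$ on $B_3'$. Fix $0\le\psi\in C_c^\infty(B_1')$ with $\int\psi=1$. By (14) and (18),
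$$\|f\|_{L^1(B_3')}\le C,\qquad\int f\psi\le\kappa\theta(0)-a+o(1).\tag{19}$$

On $B'_{4r}$ we have $g\le g_0+r^3$ outside $J\cup\pi(T_n\cap Z)$. By (15) and (16), the $\varepsilon$-neighborhood of this exceptional set has measure $o(r^m)$. So $W\le q+L+o(1)$ on $B_2'$ outside a set of measure $o(1)$. In the other direction, (17) gives $\int_{B_2'}(q+L-W)_+=o(1)$. Thus
$$\int_{B_2'}\min(|W-q-L|,1)=o(1).\tag{20}$$

To upgrade this to convergence in $L^1$, we track a quantity across scales. Let
$$h_{n,r}(y)=\max\big(\{0\}\cup\{t\le\delta r:(y,t)\in\Theta_n\}\big),\qquad N(r)=\limsup_{n\to\infty}r^{-m-2}\int_{B'_{4r}}h_{n,r}.$$
Note that $N(r)$ is finite. We have $g\le h_{n,r}$ outside $J$, and $h_{n,r/4}\le g-b$ everywhere. Since $|J|=o(r^{m+1})$, it follows that
$$\|W\|_{L^1(B_2')}\le\frac1r\|w\|_{L^1(B_4')}\le N(r)+C,\qquad\Big(\frac r4\Big)^{-m-2}\!\int_{B'_r}h_{n,r/4}\le4^{m+2}\!\int_{B'_{3/2}}W.\tag{21}$$
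Lemma 4 now yields, in $B_2'$,
$$-\beta\Delta W\le f+\operatorname{div}Y,\qquad\|Y\|_{L^1(B_2')}\le C\delta\,(1+N(r)).\tag{22}$$

*Step 5: iteration and conclusion.* Let $r_j\to0$ be any sequence. Choose $n_j$ along a subsequence realizing $N(r_j/4)$. Take it so large that this value is attained up to $1/j$ and that (19)–(22) hold along $(n_j,r_j)$ with errors tending to zero.

By Lemma 5, the functions $(W_j-q-L)/(1+N(r_j))$ are precompact in $L^1(B'_{3/2})$. By (20) they tend to zero in measure. Hence
$$\frac{\|W_j-q-L\|_{L^1(B'_{3/2})}}{1+N(r_j)}\to0.\tag{23}$$
Inserting this in (21) gives
$$N(r_j/4)\le C_0+o(1)\,(1+N(r_j)),\qquad C_0:=4^{m+2}\int_{B'_{3/2}}(q+L).$$
The sequence was arbitrary, so $N(r/4)\le C_0+1+N(r)/2$ for all $r\le r_*$, for some $r_*>0$.

Now take $r_j=4^{-j}r_*$. Then $\limsup_jN(r_j)\le2C_0+2$, a bound independent of $\delta$. By (23), $W_j\to q+L$ in $L^1(B'_{3/2})$. Testing (22) with $\psi$ and using (19), we obtain
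$$\beta H(0)=-\beta\int(q+L)\Delta\psi\le\kappa\theta(0)-a+C\delta\|\nabla\psi\|_\infty.$$
Letting $\delta\to0$ completes the proof. ∎

## 4. The optimal probabilistic risk

We now prove Informal Theorem 3. The infimum is over all Borel subsets of $\mathbb R^d$, and we do not assume that it is attained.

**Theorem 4.** *Let $\rho_0,\rho_1>0$. Suppose there is a $C^2$ set $A^*$ with $\rho_1>\rho_0$ in $A^*$ and $\rho_1<\rho_0$ outside $\overline{A^*}$. If $a<0$, assume also that $|\rho_1-\rho_0|$ is bounded below near $\partial A^*$ by a positive multiple of $\operatorname{dist}(\cdot,\partial A^*)$. Then*
$$\inf_A\mathrm{ProbR}_\varepsilon(A)=\mathrm R_{\rm std}(A^*)+\varepsilon^2\,\mathrm{Curv}_a(A^*)+o(\varepsilon^2).$$
*If $A_\varepsilon$ attains the infimum up to $o(\varepsilon^2)$, then $\mathrm R_{\rm std}(A_\varepsilon)=\mathrm R_{\rm std}(A^*)+o(\varepsilon^2)$.*

*Proof.* Constants here may depend on the data. Proposition 1 gives the upper bound. Let $\varepsilon=\varepsilon_n\to0$, and let $A_n$ satisfy $\mathrm{ProbR}_\varepsilon(A_n)\le\mathrm R_{\rm std}(A^*)+C\varepsilon^2$. Since $A^*$ minimizes $\mathrm R_{\rm std}$, both assertions follow once we show
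$$\liminf_n\varepsilon^{-2}\mathrm{ProbPer}_\varepsilon(A_n)\ge\mathrm{Curv}_a(A^*).\tag{24}$$

Our assumption on $A_n$ reads
$$\int_{A_n\triangle A^*}|\rho_1-\rho_0|+\mathrm{ProbPer}_\varepsilon(A_n)\le C\varepsilon^2.$$
Choose $R$ with $\overline{A^*}\subset B_{R-2}$ and put $A_n'=A_n\cap B_R$. Then $A_n'\to A^*$ in $L^1$ and $|A_n'\setminus B_{R-1}|\le C\varepsilon^2$. The sets $S^i_\varepsilon(A_n')$ and $S^i_\varepsilon(A_n)$ agree in $B_{R-\varepsilon}$. Outside this ball, $S^1_\varepsilon(A_n')$ has volume at most $C\varepsilon^2$, and
$$|S^0_\varepsilon(A_n')\setminus B_{R-\varepsilon}|\le4\int_{B_{R-\varepsilon}^c}v_{A_n'}\le4|A_n'\setminus B_{R-1}|\le C\varepsilon^2.$$

If $a\ge0$, Theorem 1 now bounds $P_\varepsilon(A_n')$. If $a<0$, splitting at distance $\varepsilon$ from $\partial A^*$ gives $|A_n'\triangle A^*|\le C\varepsilon$. Then $P_\varepsilon(A_n')\le\mathrm{Per}(A^*)+2\varepsilon^{-1}|A_n'\triangle A^*|$ is again bounded.

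Apply Theorem 2 to $A_n'$ with $\varphi=\phi\rho_i$, where $\phi\in C_c(B_{R-1};[0,1])$ equals one on $B_{R-2}$. This gives (24). ∎

## 5. Discussion and conclusion

As $p$ passes through a window of width $\varepsilon$ around $1/2$, the probabilistic perimeter changes from a penalty on area into a penalty on mean curvature, and then disappears. At the majority level it still gives compactness, and microstructure cannot lower the cost of a $C^2$ boundary. Under the hypotheses of Theorem 4, the Bayes classifier is optimal up to $o(\varepsilon^2)$ throughout the window.

Three questions remain open. We have identified the $\Gamma$-limit only at $C^2$ sets, so the cost of edges and corners is undetermined. For $a<0$, the perimeter bound in Theorem 2 is a hypothesis, which we verified only in the setting of Theorem 4. Finally, Assumption 1 excludes Gaussian noise and uniform noise on a cube.

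## Appendix A. The role of the hypotheses

Throughout this appendix $a=0$.

**Example 1** (Compactness needs a bounded domain). Let $A_\varepsilon$ be the union of every second slab in a partition of $\mathbb R^d$ into parallel slabs of width $2\varepsilon$. Each $\varepsilon$-ball meets at most one interface, so $\mathrm{ProbPer}_\varepsilon(A_\varepsilon)=0$. The indicators converge weakly to $1/2$, so no subsequence converges in $L^1_{\rm loc}$.

**Example 2** (The lower bound needs both densities). Let $\rho_0=0$ and let $\rho_1$ be a positive constant on $B_3$. Let $A\subset B_1$ be a $C^2$ set. Tile space by cubes $Q$ of side $\sqrt\varepsilon$, and let $Q^-$ be the concentric closed cube of side $\sqrt\varepsilon-2\varepsilon$. Set
$$A_\varepsilon=B_2\setminus\bigcup_{Q\cap A=\emptyset}\big(Q^-\cap\overline B_{2-2\varepsilon}\big).$$
Then $A_\varepsilon\to A$ in $L^1$.

The holes are convex and lie at distance at least $2\varepsilon$ from each other and from $\partial B_2$. If $x\in A_\varepsilon$ and $B_\varepsilon(x)$ meets a hole, a separating hyperplane shows that $v_{A_\varepsilon}(x)\ge1/2$. Hence $S^1_\varepsilon(A_\varepsilon)=S^1_\varepsilon(B_2)$, and the rescaled energy tends to $\mathrm{Curv}_0(B_2)$ whatever $A$ is.

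If $A$ consists of $N$ separated balls of radius comparable to $N^{-1/d}$, then $\mathrm{Curv}_0(A)$ is comparable to $N^{2/d}$. For large $N$ the liminf inequality fails. In particular, the perimeter bound cannot be removed from Theorem 2.

**Example 3** (The lower bound can fail for nonmonotone noise). Let $d=2$ and $\rho_0,\rho_1>0$. Let $K$ be a continuous radial density that is positive exactly on $B_1$, with marginal $k(t)=\int K(z,t)\,dz$. If $K$ is concentrated near the unit circle, then $k(t_0)>k(0)=\kappa$ for some $t_0\in(0,1)$. Formulas (6) and (7) still hold, the latter by continuity of $K$. Add a thin ring to the unit disk:
$$A_\varepsilon=B_1\cup\{x:0<|x|-1-\varepsilon t_0<\varepsilon^2\beta/k(t_0)\}.$$

The ring adds $O(\varepsilon)$ to $v_{B_1}$ everywhere. At $|x|=1+\varepsilon^2s$ with $s$ bounded, it adds $\varepsilon\beta+o(\varepsilon)$. This cancels the curvature term in (7), leaving $v_{A_\varepsilon}=\frac12-\varepsilon\kappa s+o(\varepsilon)$ there. So apart from the ring itself, only a set of area $o(\varepsilon^2)$ is penalized. Consequently
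$$\varepsilon^{-2}\mathrm{ProbPer}_\varepsilon(A_\varepsilon)\to\frac{\kappa}{k(t_0)}\,\mathrm{Curv}_0(B_1)<\mathrm{Curv}_0(B_1).$$
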